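\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs,enumitem,hyperref}
\usepackage[a4paper,margin=2cm]{geometry}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Limits on the Gain from a Fixed Penalty Ratio\\
in Partition-Based Functional Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the prediction rate of functional ridge regression can be improved by penalizing one block of predictors $c$ times as heavily as the other, with $c$ fixed. We consider the smoothing-spline estimator with a given partition and an optimally chosen overall penalty, under bounded predictors, Gaussian errors, coefficient functions of finite roughness and polynomial eigenvalue decay of order $b$. The rate exponent is $b(1+u)/\{b(1+u)+1\}$ for some $u=u(c)\in[0,1]$, and we classify the functions $u(c)$. If the predictors obey $d<\infty$ exact linear relations, then $u$ exceeds its minimum at no more than $d+1$ ratios, and there is no other restriction. In an identifiable model, therefore, at most one ratio has a better exponent than uniform ridge. For arbitrary collinearity, $u$ agrees outside a set of capacity zero with a Green potential of the slit plane $\mathbb C\setminus(-\infty,0]$, and every such potential bounded by one occurs. A sharp comparison follows: if $u(c)\ge a$ for all $c\ge c_0>1$, then uniform ridge has $u(1)\ge(2a/\pi)\arcsin(c_0^{-1/2})$, and equality is possible. The examples exist for every penalty order $m$ and every $b>2m+1$.
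\end{abstract}

\section{Introduction}

Ridge regression stabilizes least squares by means of a single quadratic penalty. When the predictors fall into groups of unequal importance, it is natural to weight the penalty differently in each group. This is especially attractive for functional predictors, which are infinite-dimensional and often nearly collinear. We study the scalar-on-function model
\begin{equation}\label{model}
y_i=\sum_{j=1}^p\int_0^1 z_{ij}(s)\beta_j(s)\,ds+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
in which the first $p_1$ predictors form a relevant block and the other $p_2=p-p_1$ form a nuisance block.

\citet{ashraf} compare the Functional Ridge Estimator (FRE), which has one roughness penalty, with the Functional Ridge Full Model (FRFM), which has penalties $\lambda_1$ and $\lambda_2$ on the two blocks. Following \citet{cardot}, they state the rate $n^{-2s/(4s+1)}$ under smoothness $s$, both for FRE and for the relevant block of FRFM. Their rate theorem lets $\lambda_2/\lambda_1$ diverge. Their implementation instead fixes $c=\lambda_2/\lambda_1$ and tunes only $\lambda_1$, with $c=25$ chosen on grounds of observed stability. Two questions arise. Can a fixed ratio improve the rate of FRE? If it can, how large an improvement is compatible with stability in $c$?

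Existing theory gives the range of possible rates but does not relate one ratio to another. Faster rates than $n^{-2s/(4s+1)}$ are known for smoothing splines \citep{crambes,cai}. These guarantees depend on the penalty only up to equivalence of norms, and so are the same for every fixed $c$. For a single kernel, \citet{caponnetto} and \citet{li} determine the rate from the source smoothness of the target, and \citet{neubauer} gives the corresponding converse and saturation results for deterministic problems. Source smoothness can change when a norm is replaced by an equivalent one. \citet{karvonen} make this point for kernel interpolation, and \citet{hou} show that norm equivalence alone does not secure the optimal ridge bias over H\"older-type classes. For group-wise ridge penalties, \citet{ignatiadis} compare limiting risks when the dimension is proportional to $n$. To our knowledge, the dependence of the rate on the ratio has not been described.

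We describe it through a function $u(c)\in[0,1]$, the \emph{rate profile}. The value $0$ corresponds to the usual smoothing-spline rate and the value $1$ to the rate at which ridge regression saturates. Our results concern the smoothing-spline form of the estimators, under the conditions of Section~\ref{sec:cond}: chiefly bounded predictors, Gaussian errors, finite roughness and polynomial eigenvalue decay. They ignore factors $n^{o(1)}$. When the predictors obey only finitely many exact linear relations, the profile is constant apart from finitely many upward spikes, whose maximal number we find. With infinitely many relations, as when one curve is a linear filter of another, the profile may vary continuously. Up to sets of capacity zero, the possible profiles are then exactly the Green potentials of a slit plane that are bounded by one. This yields the exact maximal gain of FRFM over FRE that can hold throughout an interval of ratios. The main device is to let $c$ be complex. Analytic dependence on the contrast between two phases is a classical tool for composite materials \citep{bergman,golden}, and we borrow it from there.

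Section~2 specifies the estimators, Section~3 states the conditions and results, Section~4 discusses the choice of ratio, and Section~5 concludes. All proofs are in the Appendix.

\section{Model Specification and Methodology}

Fix $p_1,p_2\ge1$ and a penalty order $m\ge1$. Let $\HH=H^m(0,1)^p$, and write $z_i=(z_{i1},\dots,z_{ip})$. For $\lambda,c>0$ define
\begin{equation}\label{est}
\widehat\beta_{\lambda,c}=\argmin_{f\in\HH}\Bigl\{\frac1n\sum_{i=1}^n\bigl(y_i-\ip{z_i}{f}_{L^2}\bigr)^2
+\lambda\sum_{j\le p_1}\|f_j^{(m)}\|_{L^2}^2+c\lambda\sum_{j>p_1}\|f_j^{(m)}\|_{L^2}^2\Bigr\}.
\end{equation}
This is FRE for $c=1$ and FRFM for $c>1$, with $\lambda_1=n\lambda$ and $\lambda_2=cn\lambda$, in the limit of a rich spline basis. All regularization thus comes from the penalty.

Let $\PP\subset\HH$ consist of the vectors of polynomials of degree less than $m$, and let $\pi_0$ be the $L^2$-projection onto $\PP$. We give $\HH$ the inner product
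\[
\ip fg=\ip{\pi_0f}{\pi_0g}_{L^2}+\ip{f^{(m)}}{g^{(m)}}_{L^2}.
\]
The penalty in \eqref{est} is then $\lambda\ip f{P_cf}$ with $P_c=Q_1+cQ_2$, where $Q_1,Q_2$ are mutually orthogonal projections and $\ker(Q_1+Q_2)=\PP$. Define $X_i\in\HH$ by $\ip{X_i}f=\ip{z_i}f_{L^2}$, and put $T=\E X_1\otimes X_1$ and $\widehat T=n^{-1}\sum_iX_i\otimes X_i$. Then
\[
\widehat\beta_{\lambda,c}=(\widehat T+\lambda P_c)^{-1}\frac1n\sum_{i=1}^ny_iX_i .
\]
Loss is measured in the prediction seminorm $\|f\|_\Gamma^2=\E\ip{z_1}f_{L^2}^2=\ip f{Tf}$, and is set to infinity if the minimizer is not unique. The number of exact linear relations among the predictors is
\[
d=\dim\ker T\in\{0,1,\dots,\infty\}.
\]
A positive definite covariance operator on $L^2$, as assumed by \citet{ashraf}, gives $d=0$.

To compare ratios fairly, we give each of them its best $\lambda$ in a grid $\Lambda_n$:
\[
L_n(c)=\min_{\lambda\in\Lambda_n}\|\widehat\beta_{\lambda,c}-\beta\|_\Gamma^2,\qquad
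\rho(c)=\sup\{r:L_n(c)=O_P(n^{-r})\}.
\]
The minimum is taken after the data are seen. A lower bound for $L_n(c)$ therefore applies to generalized cross-validation and to every other rule for selecting $\lambda$ from the grid. We call the rate \emph{exact} if $\log L_n(c)/\log n\to-\rho(c)$ in probability.

\section{Theoretical Properties of Fixed-Ratio Estimators}

\subsection{Regularity conditions}\label{sec:cond}

The distribution of $(z_i,y_i)$ does not depend on $n$, and the following conditions are in force.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \textbf{Sampling.} The $z_i$ are i.i.d., and $\|z_i\|_{L^2}$ is almost surely bounded by a constant. The errors are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, independent of the $z_i$.
\item \textbf{Coefficient functions.} $\beta\in\HH$, and $\|\beta-g\|_\Gamma>0$ for every $g\in\PP$.
\item \textbf{Unpenalized directions.} $\|g\|_\Gamma>0$ for every nonzero $g\in\PP$.
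\item \textbf{Eigenvalue decay.} The $j$th largest eigenvalue of $T$ is $j^{-b+o(1)}$ for some $b>1$.
\item \textbf{Tuning grid.} $\Lambda_n\subset(0,\infty)$ is deterministic, has at most $n^{O(1)}$ points, and contains $2^{-k}$ for all integers $0\le k\le\log_2n$.
\end{enumerate}
The second part of (C2) excludes only the case in which the penalty causes no bias. Since the embedding of $\HH$ in $L^2$ has singular values of order $j^{-m}$, (C1) implies that the eigenvalues of $T$ beyond the $j$th sum to $O(j^{-2m})$. Hence $b\ge2m+1$ automatically.

\subsection{The rate profile}

The population bias and its squared prediction norm are
\[
\delta_{\lambda,c}=\lambda(T+\lambda P_c)^{-1}P_c\beta,\qquad B(\lambda,c)=\|\delta_{\lambda,c}\|_\Gamma^2 .
\]
The rate profile of the model is
\[
u(c)=\liminf_{\lambda\downarrow0}\frac{\log B(\lambda,c)}{\log\lambda}-1,\qquad c>0.
\]

\begin{proposition}[Convergence rate at a fixed ratio]\label{prop:rate}
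Under (C1)--(C5), for every $c>0$ we have $0\le u(c)\le1$ and
\begin{equation}\label{rho}
\rho(c)=\frac{b\{1+u(c)\}}{b\{1+u(c)\}+1}.
\end{equation}
The rate is exact whenever the lower limit defining $u(c)$ is a limit.
\end{proposition}

Formula \eqref{rho} has the familiar form found by \citet{caponnetto} and \citet{li}. We prove this version because we need it for the realized loss, for a penalty with a null space, and for an arbitrary bias function. The new question is which functions $u$ are possible.

We say that $u:(0,\infty)\to[0,1]$ \emph{is realized} if, for every $m\ge1$ and $b>2m+1$, there is a model with $p_1=p_2=1$ such that:
\begin{itemize}
\item (C1)--(C4) hold, the predictors are centered, and $\beta_1,\beta_2\in C^\infty[0,1]$;
\item the profile equals $u$, and for any grid satisfying (C5) the rate is exact, at every $c>0$;
\item if $b>2m+4$, the predictor curves are uniformly bounded and uniformly Lipschitz.
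\end{itemize}

\subsection{Finitely many linear relations}

\begin{theorem}[Exceptional ratios]\label{thm:finite}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Assume (C1)--(C4) and $d<\infty$. Then $u(c)=\inf u$ for all but at most $d+1$ values of $c$.
\item Conversely, let $d\ge0$, let $c_0,\dots,c_d>0$ be distinct, and let $0\le u_*\le u_i\le1$ for $0\le i\le d$. The function equal to $u_i$ at $c_i$ and to $u_*$ elsewhere is realized with $\dim\ker T=d$. For $d=0$ the covariance operator can be taken positive definite on $L^2$.
\end{enumerate}
\end{theorem}

For example, there is an identifiable model in which the loss is $n^{-2b/(2b+1)+o_P(1)}$ at $c=25$ and $n^{-b/(b+1)+o_P(1)}$ at every other ratio. By Proposition~\ref{prop:rate}, no larger gap is possible. By part (a), an identifiable model cannot give FRFM a better exponent than FRE at both $c=24$ and $c=25$.

\subsection{Arbitrary collinearity}

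Let $\Omega=\mathbb C\setminus(-\infty,0]$. The Green potential in $\Omega$ of a positive Borel measure $\mu$ on $(0,\infty)$ is
\[
\GG\mu(c)=\int_0^\infty\log\Bigl|\frac{\sqrt c+\sqrt t}{\sqrt c-\sqrt t}\Bigr|\,d\mu(t).
\]
A set is \emph{polar} if it has logarithmic capacity zero. Borel polar subsets of the line have Lebesgue measure zero, but they can be uncountable.

\begin{theorem}[Rate profiles are Green potentials]\label{thm:green}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Assume (C1)--(C4). There is a measure $\mu$ on $(0,\infty)$ such that $\GG\mu\le u\le1$ on $(0,\infty)$, and $u=\GG\mu$ outside a polar set.
\item Conversely, every potential $\GG\mu$ that is at most one on $(0,\infty)$ is realized. So is the indicator function of every compact polar subset of $(0,\infty)$. In both cases one can take $\beta_2=0$.
\end{enumerate}
\end{theorem}

A Green potential that vanishes at one point vanishes identically. So if FRE has the baseline exponent $b/(b+1)$, the ratios at which FRFM has a better exponent form a polar set, however collinear the predictors are. Part (b) shows that any compact polar set not containing $1$ can arise in this way.

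\subsection{The largest gain that is stable in the ratio}

Let $I=[c_0,c_1]$ or $I=[c_0,\infty)$, where $1<c_0<c_1$. Let $\omega_I$ be the bounded harmonic function on $\Omega\setminus I$ with boundary values $1$ on $I$ and $0$ on $(-\infty,0]$, extended by $1$ on $I$.

\begin{theorem}[Sharp comparison of FRFM and FRE]\label{thm:sharp}
Assume (C1)--(C5), and let $a\in[0,1]$. If $u\ge a$ on $I$, then $u\ge a\omega_I$ on $(0,\infty)$, and the profile $a\omega_I$ is itself realized. Consequently, with $\omega=\omega_I(1)$,
\begin{equation}\label{gain}
\inf_{c\in I}\rho(c)-\rho(1)\le\frac{b(1-\omega)}{(2b+1)(b+1+b\omega)},
\end{equation}
and for each $b>2m+1$ equality holds in some model with $\beta_2=0$. For $I=[c_0,\infty)$,
\[
\omega=\frac2\pi\arcsin\frac1{\sqrt{c_0}}.
\]
If $d<\infty$, the left side of \eqref{gain} is at most zero.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:finite}(a) is not uniform over models. In any of the examples of Theorem~\ref{thm:green}, replace the predictor with probability $\eta$ by a draw from a bounded design with positive definite covariance. The new model has $d=0$. Its sample agrees with the original one with probability at least $(1-\eta)^n$, and for fixed $n$ its loss converges in distribution to the original loss as $\eta\downarrow0$. Nearly collinear identifiable models can thus imitate these examples up to any prescribed sample size.
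\end{remark}

\section{Implications for the Choice of Penalty Ratio}

Table~\ref{tab} evaluates Theorem~\ref{thm:sharp} for the second-derivative penalty and $b=9$, a case in which the examples have bounded Lipschitz curves. The baseline exponent is $0.900$ and the saturation exponent is $18/19\approx0.947$.

\begin{table}[ht]
\centering
\caption{\textbf{Largest possible gain over FRE that holds for all $c\ge c_0$} ($m=2$, $b=9$). The third column is the least exponent of FRE when FRFM saturates for all $c\ge c_0$.}\label{tab}
\begin{tabular}{rccc}
\toprule
$c_0$ & $\omega$ & Least $\rho(1)$ & Largest gain\\
\midrule
2 & 0.500 & 0.931 & 0.016\\
4 & 0.333 & 0.923 & 0.024\\
25 & 0.128 & 0.910 & 0.037\\
100 & 0.064 & 0.905 & 0.042\\
\bottomrule
\end{tabular}
\end{table}

In an identifiable model, a ratio drawn in advance from a continuous distribution almost surely fails to improve on the exponent of FRE. A gain in the exponent that persists over a range of ratios requires infinitely many exact linear relations. It also requires that FRE already exceed the baseline exponent. These statements leave room for large gains in constant factors, which may matter most in small samples.

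\section{Conclusions}

A fixed penalty ratio can change the polynomial rate of functional ridge regression, although it only replaces the penalty by an equivalent one. Under (C1)--(C5) and for $b>2m+1$, we have classified the possible changes completely when $d<\infty$, and up to polar sets in general. The largest gain over an interval of ratios is given by a harmonic measure. We have not treated data-driven partitions, growing $p$, or the use of a small spline basis as a second regularizer. The classification for three or more penalty levels is also open.

\begin{thebibliography}{99}
\bibitem[Anderson(1955)]{anderson} Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176.
\bibitem[Armitage and Gardiner(2001)]{armitage} Armitage, D.~H. and Gardiner, S.~J. (2001). \emph{Classical Potential Theory}. Springer.
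\bibitem[Ashraf et~al.(2026)]{ashraf} Ashraf, S., Shah, I., and Javed, F. (2026). Partition-based functional ridge regression for high-dimensional data. arXiv:2603.11113.
\bibitem[Bergman(1978)]{bergman} Bergman, D.~J. (1978). The dielectric constant of a composite material: a problem in classical physics. \emph{Phys. Rep.}, 43:377--407.
\bibitem[Cai and Yuan(2012)]{cai} Cai, T.~T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.}, 107:1201--1216.
\bibitem[Caponnetto and De~Vito(2007)]{caponnetto} Caponnetto, A. and De~Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7:331--368.
\bibitem[Cardot et~al.(2003)]{cardot} Cardot, H., Ferraty, F., and Sarda, P. (2003). Spline estimators for the functional linear model. \emph{Statist. Sinica}, 13:571--591.
\bibitem[Crambes et~al.(2009)]{crambes} Crambes, C., Kneip, A., and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. \emph{Ann. Statist.}, 37:35--72.
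\bibitem[Golden and Papanicolaou(1983)]{golden} Golden, K. and Papanicolaou, G. (1983). Bounds for effective parameters of heterogeneous media by analytic continuation. \emph{Comm. Math. Phys.}, 90:473--491.
\bibitem[Halmos(1969)]{halmos} Halmos, P.~R. (1969). Two subspaces. \emph{Trans. Amer. Math. Soc.}, 144:381--389.
\bibitem[Hou and Li(2026)]{hou} Hou, Y. and Li, Y. (2026). Kernel ridge regression over H\"older classes: function and derivative losses. arXiv:2607.26065.
\bibitem[Ignatiadis and Lolas(2020)]{ignatiadis} Ignatiadis, N. and Lolas, P. (2020). $\sigma$-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.
\bibitem[Karvonen et~al.(2025)]{karvonen} Karvonen, T., Santin, G., and Wenzel, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.
\bibitem[Li et~al.(2023)]{li} Li, Y., Zhang, H., and Lin, Q. (2023). On the asymptotic learning curves of kernel ridge regression under power-law decay. arXiv:2309.13337.
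\bibitem[Neubauer(1997)]{neubauer} Neubauer, A. (1997). On converse and saturation results for Tikhonov regularization of linear ill-posed problems. \emph{SIAM J. Numer. Anal.}, 34:517--527.
\bibitem[Ransford(1995)]{ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the model and on $c$, but not on $n$, $\lambda$ or a summation index. The identity operator is written $\mathrm{Id}$.

\section{Preliminary Lemmas}

\subsection{Spectral form of the bias}

Fix $c>0$ and omit it from the notation. The operator $M=T+P$ is a compact perturbation of an invertible operator, and it is injective by (C3). It is therefore invertible, and
\begin{equation}\label{coercive}
T+\lambda P\succeq C^{-1}\min(1,\lambda)\,\mathrm{Id}.
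\end{equation}
The compact operator $A=M^{-1/2}TM^{-1/2}$ has an orthonormal eigenbasis, with eigenvalues $a_j\in[0,1]$. Let $x_j$ be the coordinates of $M^{1/2}\beta$ in this basis. Since
\[
T+\lambda P=M^{1/2}\{A+\lambda(\mathrm{Id}-A)\}M^{1/2},
\]
the coordinates of $M^{1/2}\delta_\lambda$ are $\lambda(1-a_j)x_j/\{a_j+\lambda(1-a_j)\}$. Thus $\sup_\lambda\|\delta_\lambda\|<\infty$ and
\begin{equation}\label{spec}
B(\lambda)=\sum_j\frac{\lambda^2a_j(1-a_j)^2x_j^2}{\{a_j+\lambda(1-a_j)\}^2}.
\end{equation}

\begin{lemma}[Bias and effective dimension]\label{lem:spec}
Under (C1)--(C4), $B(\lambda)$ is nondecreasing, $B(\lambda)/\lambda^2$ is nonincreasing, and $C^{-1}\lambda^2\le B(\lambda)\le C\lambda$ for $\lambda\le1$. Moreover
\[
D(\lambda)=\tr\{T(T+\lambda P)^{-1}\}\qquad\text{and}\qquad D_0(\lambda)=\#\{j:a_j\ge\lambda\}
\]
are both $\lambda^{-1/b+o(1)}$ as $\lambda\downarrow0$.
\end{lemma}

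\begin{proof}
Both monotonicity statements and the bound $B(\lambda)\le\lambda\sum_jx_j^2/4$ follow termwise from \eqref{spec}. If $B(1)=0$, then $T\delta_1=0$, so $P\delta_1=P\beta$. Then $g=\beta-\delta_1\in\PP$ violates (C2). Hence $B(\lambda)\ge B(1)\lambda^2>0$ for $\lambda\le1$. By the min--max principle, the ordered positive eigenvalues of $A$ and $T$ agree up to constant factors. The last assertion now follows from (C4) and $D(\lambda)=\sum_ja_j/\{a_j+\lambda(1-a_j)\}$.
\end{proof}

\subsection{From sequence models to functional predictors}

Let $\mathcal E=\ell^2\oplus\ell^2$. We regard $\mathcal E$ as a sum of planes indexed by $l\ge1$, with $P_c=\operatorname{diag}(1,c)$ in each plane. A \emph{core} is a bounded self-adjoint operator $T_0\succeq0$ on $\mathcal E$ together with a vector $\beta_0$ such that $T_0\beta_0\ne0$. We require that the diagonal entries of $T_0$ and the coordinates of $\beta_0$ decay faster than every power of $l$. The bias function of a core is defined by the same formula as $B(\lambda,c)$.

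\begin{lemma}[Embedding]\label{lem:embed}
For every core, $m\ge1$ and $b>2m+1$, there is a model with $p_1=p_2=1$, centered predictors and $\beta\in C^\infty$ that satisfies (C1)--(C4) and has the same bias function and kernel dimension as the core. If $b>2m+4$, its predictors are uniformly bounded in $C^1$. If the second component of $\beta_0$ vanishes, then $\beta_2=0$.
\end{lemma}

\begin{proof}
Let $\chi_l$ be the $L^2$-orthonormal eigenfunctions of $(-1)^md^{2m}/ds^{2m}$ with form domain $H_0^m(0,1)$. They are smooth, their span is dense in $L^2$ and in $H_0^m$, and their eigenvalues are $O(l^{2m})$. Iterating the eigenvalue equation and interpolating between derivatives gives
\[
\|\chi_l^{(r)}\|_{L^2}\le C_rl^r,\qquad\|\chi_l^{(r)}\|_\infty\le C_rl^{r+1/2}.
\]
For $j=1,2$, let $e_{j,l}\in\HH$ be supported in component $j$, with $\pi_0e_{j,l}=0$ and $m$th derivative $\chi_l$. These vectors form an orthonormal basis of $\PP^\perp$. Define $Je_{j,l}$ to be $(-1)^m\chi_l^{(m)}$ in component $j$, put $Jg=g$ on $\PP$, and extend $J$ linearly. Integration by parts gives $\ip\psi f=\ip{J\psi}f_{L^2}$ for all $f\in\HH$. For $\psi\perp\PP$, the Cauchy--Schwarz inequality gives
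\begin{equation}\label{Jbound}
\|J\psi\|_{C^1}^2\le C\sum_{j,l}l^{2m+5}\ip\psi{e_{j,l}}^2 ,
\end{equation}
so $J$ and the preceding identity extend to every $\psi$ for which this sum is finite.

Identify $\mathcal E$ with the closed span of the $e_{j,2l}$, and put $\beta=\beta_0$. Rapid decay gives $\beta\in C^\infty$. Let $T$ equal $T_0$ on $\mathcal E$ and $\mathrm{Id}$ on $\PP$, and let $Te_{j,l}=l^{-b}e_{j,l}$ for odd $l$. This direct sum has the bias function and kernel of the core, and (C2) and (C3) hold. The $(2l+1)$th eigenvalue of $T_0$ is at most the sum of its diagonal entries beyond plane $l$. So the eigenvalues of $T_0$ decay faster than every power, and (C4) holds.

It remains to produce predictors with this $T$. Write $T=\sum_it_i\psi_i\otimes\psi_i$ with $t_i>0$, using eigenvectors from the three summands. Then $R^2=\sum_it_i\|J\psi_i\|_*^2$ is finite, where $\|\cdot\|_*$ is the $C^1$ norm if $b>2m+4$ and the $L^2$ norm otherwise. Indeed, the core contributes a finite amount by \eqref{Jbound}, and the odd indices contribute at most $C\sum l^{2m+3-b}$ and $C\sum l^{2m-b}$ in the two cases. With probability $t_i\|J\psi_i\|_*^2/R^2$, let $z=\pm RJ\psi_i/\|J\psi_i\|_*$, with a fair random sign. Then $\|z\|_*=R$ and $\E\ip zf_{L^2}^2=\ip f{Tf}$.
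\end{proof}

In both constructions below we use the orthonormal vectors
\[
w_x=(\sqrt x,\sqrt{1-x}),\qquad w_x^\perp=(\sqrt{1-x},-\sqrt x),\qquad0\le x\le1,
\]
in a plane of $\mathcal E$. This is the standard model for a pair of projections \citep{halmos}.

\subsection{Facts from potential theory}

We use the following results. For (P1)--(P3) see \citet[Sections 3.4, 3.6 and 5.5]{ransford}, and for (P4) see \citet[Chapters 4, 5 and 7]{armitage}.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item \textbf{Brelot--Cartan theorem.} Let $v_k$ be subharmonic and locally uniformly bounded above, and let $v=\limsup v_k$. The upper semicontinuous regularization $v^*\ge v$ is subharmonic and equals $v$ outside a Borel polar set.
\item \textbf{Extended maximum principle.} Let $v$ be subharmonic and bounded above on a domain with nonpolar boundary. If $\limsup v\le0$ at every finite boundary point outside a Borel polar set, then $v\le0$.
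\item \textbf{Evans' theorem.} A nonempty compact polar set $E$ carries a probability measure $\mu$ with $\int\log|c-t|\,d\mu(t)=-\infty$ for every $c\in E$.
\item \textbf{Balayage and Riesz decomposition.} Let $U\ge0$ be superharmonic on $\Omega$. Its balayage onto the relatively closed set $(0,\infty)$ is nonnegative, superharmonic, and harmonic off that set. It lies below every nonnegative superharmonic function that dominates $U$ there. It equals $U$ on $(0,\infty)$, because an interval is not thin at any of its points. A nonnegative superharmonic function whose greatest harmonic minorant is zero is the Green potential of its Riesz measure.
\end{enumerate}

\begin{lemma}[Restriction to the axis]\label{lem:sweep}
If $U$ is superharmonic on $\Omega$ and $0\le U\le1$, then $U=\GG\mu$ on $(0,\infty)$ for a measure $\mu$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
The function $1-|\arg c|/\pi$ is nonnegative and superharmonic, and equals one on $(0,\infty)$. So it dominates the balayage in (P4). A nonnegative harmonic minorant of the balayage is therefore bounded and tends to zero on $(-\infty,0)$. It vanishes by (P2). Thus the balayage is a Green potential, its measure is carried by $(0,\infty)$, and it equals $U$ there.
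\end{proof}

\section{Proof of Proposition~\ref{prop:rate}}

Lemma~\ref{lem:spec} gives $u=u(c)\in[0,1]$. Put $q=b(1+u)$ and $r=q/(1+q)$. Fix $0<\eta<b/(1+q)$ and let $\lambda_n=n^{-b/(1+q)+\eta}$. Both $D(\lambda_n)$ and $D_0(\lambda_n)$ equal $n^{1-r-\eta/b+o(1)}$, and the exponent $1-r-\eta/b$ is positive. Since $q\ge b$,
\begin{equation}\label{small}
D(\lambda_n)/(n\lambda_n)\le n^{-\eta}\quad\text{for large }n.
\end{equation}

\emph{Concentration.} We use Bernstein's inequality in a separable Hilbert space \citep[Proposition~2]{caponnetto}. If $V_i$ are i.i.d.\ with $\|V_i\|\le L$ and $\E\|V_i\|^2\le v$, then for $x\ge1$ their average is within $4x(\sqrt{v/n}+L/n)$ of its mean with probability at least $1-2e^{-x}$.

For $\lambda\ge\lambda_n$ let $W=(T+\lambda P)^{-1/2}$ and $\Delta=W(\widehat T-T)W$. By \eqref{coercive}, $\|WX_i\|^2\le C/\lambda_n$, and $\E\|WX_i\|^2=D(\lambda)\le D(\lambda_n)$. Apply the inequality with $x=\log^2n$ twice:
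\begin{itemize}
\item to $WX_i\otimes WX_i$ in Hilbert--Schmidt norm, with $L=C/\lambda_n$ and $v=CD(\lambda_n)/\lambda_n$;
\item to $\ip{X_i}{\delta_\lambda}WX_i$, with $L=C\lambda_n^{-1/2}$ and $v=CB(\lambda)/\lambda_n$.
\end{itemize}
By \eqref{small}, (C5) and a union bound, with probability tending to one,
\begin{equation}\label{conc}
\|\Delta\|=o(1),\qquad\|W(\widehat T-T)\delta_\lambda\|\le o(1)\{B(\lambda)^{1/2}+n^{-1/2}\},
\end{equation}
uniformly for $\lambda=\lambda_n$ and all grid points $\lambda\ge\lambda_n$. Condition on a design with this property. Then $\widehat T+\lambda_nP$ is invertible, and hence so is $\widehat T+\lambda P$ for every $\lambda>0$.

We have $T^{1/2}(\widehat\beta_\lambda-\beta)=-T^{1/2}\widehat\delta_\lambda+\xi_\lambda$, where $\widehat\delta_\lambda=\lambda(\widehat T+\lambda P)^{-1}P\beta$ and $\xi_\lambda$ is centered Gaussian with covariance
\[
\Sigma_\lambda=\frac{\sigma^2}nT^{1/2}(\widehat T+\lambda P)^{-1}\widehat T(\widehat T+\lambda P)^{-1}T^{1/2}.
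\]

\emph{Grid points $\lambda\ge\lambda_n$.} Put $Y=T^{1/2}W$, so that $\|Y\|\le1$. The resolvent identity gives
\[
T^{1/2}(\widehat\delta_\lambda-\delta_\lambda)=-Y(\mathrm{Id}+\Delta)^{-1}W(\widehat T-T)\delta_\lambda .
\]
Also $\tr\Sigma_\lambda\le(\sigma^2/n)\tr\{T(\widehat T+\lambda P)^{-1}\}\le2\sigma^2D(\lambda_n)/n$. By Gaussian concentration, $\|\xi_\lambda\|^2\le C\log^2n\,\tr\Sigma_\lambda$ outside an event of probability $e^{-\log^2n}$. Together with \eqref{conc}, this shows that with probability tending to one, at all these grid points,
\begin{equation}\label{large}
\bigl|\,\|\widehat\beta_\lambda-\beta\|_\Gamma-B(\lambda)^{1/2}\bigr|\le o(1)B(\lambda)^{1/2}+n^{-(r+\eta/b)/2+o(1)}.
\end{equation}

\emph{Grid points $\lambda<\lambda_n$.} At $\lambda_n$ we have
\[
\frac n{\sigma^2}\Sigma_{\lambda_n}=Y(\mathrm{Id}+\Delta)^{-1}(Y^*Y+\Delta)(\mathrm{Id}+\Delta)^{-1}Y^*=(YY^*)^2+o(1)
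\]
in operator norm. The nonzero eigenvalues of $YY^*$ are the nonzero numbers $a_j/\{a_j+\lambda_n(1-a_j)\}$, and at least $N=D_0(\lambda_n)$ of them are at least $1/2$. So for large $n$, $\Sigma_{\lambda_n}$ has $N$ eigenvalues of size at least $\sigma^2/(8n)$. Diagonalizing $\widehat T$ and $P$ simultaneously, as in \eqref{spec}, shows that $\Sigma_\lambda\succeq\Sigma_{\lambda_n}$ for $\lambda<\lambda_n$. Project onto the leading $N$ eigenvectors of $\Sigma_\lambda$. Shifting a centered Gaussian vector cannot increase the probability of a centered ball \citep{anderson}, so
\[
\Pr\Bigl(\|\widehat\beta_\lambda-\beta\|_\Gamma^2\le\frac{\sigma^2N}{16n}\Bigm|z_1,\dots,z_n\Bigr)\le\Pr(\chi_N^2\le N/2)\le e^{-N/16}.
\]
By a union bound, with probability tending to one the loss exceeds $n^{-r-\eta}$ at all these grid points.

\emph{Conclusion.} For large $n$ the grid has a point in $[\lambda_n,2\lambda_n]$, and there $B(\lambda)\le n^{-r+2\eta+o(1)}$. By \eqref{large}, $\Pr\{L_n(c)\le n^{-r+3\eta}\}\to1$. Since $B$ is monotone and $\lambda_{n+1}/\lambda_n\to1$, there is a subsequence along which $B(\lambda_n)=\lambda_n^{1+u+o(1)}\ge n^{-r}$. Along it, \eqref{large}, the monotonicity of $B$ and the preceding paragraph give $\Pr\{L_n(c)\ge n^{-r-\eta}\}\to1$. As $\eta$ is arbitrary, $\rho(c)=r$. If the lower limit defining $u$ is a limit, the full sequence can be used and the rate is exact. \qed

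\section{Proofs of Theorems~\ref{thm:finite}--\ref{thm:sharp}}

\subsection{Proof of Theorem~\ref{thm:finite}(a)}

By (C3), the form of $P_c$ is positive definite on $\ker T$. So there is a unique $k_c\in\ker T$ such that
\[
g_c=P_c(\beta-k_c)\perp\ker T.
\]
Let $\Theta(c)>0$ be the determinant of this form in a fixed basis, with $\Theta=1$ if $d=0$. By Cramer's rule, $\Theta(c)$ and $\Theta(c)k_c$ are polynomials of degree at most $d$. Thus $\Theta(c)g_c$ is an $\HH$-valued polynomial of degree at most $d+1$.

Define $h_c(\lambda)=\lambda\ip{g_c}{(T+\lambda P_c)^{-1}g_c}$. In the notation of \eqref{spec}, $\ker A=M^{1/2}\ker T$, and $M^{1/2}(\beta-k_c)$ is the projection of $M^{1/2}\beta$ onto $(\ker A)^\perp$. Hence
\begin{equation}\label{h}
h_c(\lambda)=\sum_{a_j>0}\frac{\lambda(1-a_j)^2x_j^2}{a_j+\lambda(1-a_j)}=\int_0^\lambda\frac{B(t,c)}{t^2}\,dt\ge\frac{B(\lambda,c)}\lambda .
\end{equation}
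The second equality follows by termwise integration of \eqref{spec}, and the inequality by Lemma~\ref{lem:spec}. For $a>0$, the set
\[
\mathcal S_a=\{g\in\HH:\lambda\ip g{(T+\lambda P_1)^{-1}g}=O(\lambda^a)\text{ as }\lambda\downarrow0\}
\]
is a linear space that does not depend on $c$. The operators $T+\lambda P_c$ and $T+\lambda P_1$ dominate each other up to constants, and so do their inverses. Therefore \eqref{h} gives
\[
u(c)>a\ \Longrightarrow\ g_c\in\mathcal S_a\ \Longrightarrow\ u(c)\ge a.
\]
Suppose that $u>\inf u$ at $d+2$ ratios, and choose $a>\inf u$ below all these $d+2$ values. Then $\Theta(c)g_c\in\mathcal S_a$ at $d+2$ points, and by Lagrange interpolation at every point. Hence $u\ge a$ everywhere, which is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:finite}(b)}

Order the ratios so that $u_0\ge\dots\ge u_d\ge u_{d+1}:=u_*$. We construct a core.

\emph{The kernel and the signal.} Choose distinct $x_1,\dots,x_d\in(0,1)$. Let $\beta_0$ equal $w_{x_l}$ in plane $l\le d$, equal $(1,1)$ in plane $d+1$, and vanish elsewhere. The kernel of $T_0$ will be the span $\mathcal K$ of the vectors $w_{x_l}^\perp$ in the first $d$ planes. Let $\mathcal F$ be the orthogonal complement of $\mathcal K$ in the first $d+1$ planes, so that $\dim\mathcal F=d+2$. The vector $g_c$ of part (a) lies in $\mathcal F$. In the basis formed by the $w_{x_l}$ and the standard basis of plane $d+1$, its coordinates are
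\[
\frac c{cx_1+1-x_1},\ \dots,\ \frac c{cx_d+1-x_d},\ 1,\ c.
\]
These functions are linearly independent, because their poles are distinct. Multiplied by their common denominator, they form a basis of the polynomials of degree at most $d+1$. Hence the vectors $g_c$ at any $d+2$ distinct ratios are linearly independent.

Apply Gram--Schmidt to $g_{c_0},\dots,g_{c_d}$ to get $f_0,\dots,f_d$, and complete an orthonormal basis of $\mathcal F$ with $f_{d+1}$. The last nonzero coordinate of $g_c$ in this basis has index $i$ if $c=c_i$, and index $d+1$ for every other $c$.

\emph{The operator.} Distribute the standard basis vectors of the remaining planes cyclically into $d+2$ sequences, one for each $f_i$. Fix $i$ and call its sequence $e_1,e_2,\dots$. Choose $\alpha_k>0$ with $\alpha_k^2$ proportional to $e^{-\sqrt k-u_ik}$ and $\sum_{k\ge1}\alpha_k^2=1$. Put $\bar\alpha_k=(\sum_{l>k}\alpha_l^2)^{1/2}$. Starting from $f^{(0)}=f_i$, define
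\[
\psi_k=\frac{\alpha_kf^{(k-1)}-\bar\alpha_ke_k}{\bar\alpha_{k-1}},\qquad
f^{(k)}=\frac{\bar\alpha_kf^{(k-1)}+\alpha_ke_k}{\bar\alpha_{k-1}}.
\]
By induction, $\psi_1,\dots,\psi_k,f^{(k)}$ form an orthonormal basis of $\operatorname{span}(f_i,e_1,\dots,e_k)$, with $\ip{f_i}{\psi_k}=\alpha_k$ and $\ip{f_i}{f^{(k)}}=\bar\alpha_k$.

Consider a sequence of coordinates along $f_i,e_1,e_2,\dots$ that is orthogonal to every $\psi_k$. Its first $k+1$ terms form a multiple of $f^{(k)}$. Their norm is therefore the absolute value of the first term divided by $\bar\alpha_k$. Since $\bar\alpha_k$ decays faster than every power, the only such sequence with at most polynomial growth is zero. In particular, the $\psi_k$ are complete in the closed span of $f_i,e_1,e_2,\dots$.

Restore the index $i$ and put $T_0=\sum_{i,k}e^{-k}\psi_{ik}\otimes\psi_{ik}$. Its kernel is $\mathcal K$, its diagonal decays geometrically, and $T_0\beta_0\ne0$. So Lemma~\ref{lem:embed} applies.

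\emph{The profile.} We have
\[
h_c(\lambda)\asymp\lambda\ip{g_c}{(T_0+\lambda\,\mathrm{Id})^{-1}g_c}
=\sum_{i=0}^{d+1}\ip{g_c}{f_i}^2\sum_{k\ge1}\frac{\lambda\alpha_{ik}^2}{e^{-k}+\lambda}.
\]
Put $t=\log(1/\lambda)$ and split the inner sum at $k=\lceil t\rceil$. It equals $\lambda^{u_i+o(1)}$ if $u_i>0$, and $\exp\{-(1+o(1))\sqrt t\}$ if $u_i=0$. If $\bar u(c)$ denotes the prescribed profile, it follows that $h_c(\lambda)=\lambda^{\bar u(c)+o(1)}$. It also follows that $h_c(\lambda^{1-\eta})/h_c(\lambda)\to\infty$ for each $\eta\in(0,1)$. By \eqref{h} and the monotonicity of $B/\lambda^2$, for small $\lambda$,
\[
\lambda h_c(\lambda)\ge B(\lambda,c)\ge\lambda^2\,\frac{h_c(\lambda^{1-\eta})-h_c(\lambda)}{\lambda^{1-\eta}}\ge\lambda^{1+\eta}h_c(\lambda).
\]
Thus $B(\lambda,c)=\lambda^{1+\bar u(c)+o(1)}$, and Proposition~\ref{prop:rate} shows that $\bar u$ is realized.

Finally, let $d=0$ and suppose that $f\in L^2(0,1)^2$ satisfies $\E\ip zf_{L^2}^2=0$. Then $\pi_0f=0$. The numbers $\ip{Je_{j,l}}f_{L^2}=O(l^m)$ vanish for odd $l$, and those with even $l$ form a sequence orthogonal to every $\psi_{ik}$. By the growth argument above they all vanish. So $f^{(m)}=0$ in the sense of distributions, and $f=0$. \qed

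\subsection{Proof of Theorem~\ref{thm:green}(a)}

Complexify $\HH$. For $c=|c|e^{i\theta}$ with $|\theta|<\pi$,
\[
\operatorname{Re}\bigl\{e^{-i\theta/2}\ip{(T+\lambda P_c)f}f\bigr\}=\cos(\theta/2)\,\ip{(T+\lambda P_{|c|})f}f .
\]
By \eqref{coercive} and the Lax--Milgram lemma, $T+\lambda P_c$ is invertible. Hence $\delta=\delta_{\lambda,c}$ is holomorphic on $\Omega$, and $\log B(\lambda,c)=2\log\|T^{1/2}\delta\|$ is subharmonic there. Take $f=\delta$ above, use $(T+\lambda P_c)\delta=\lambda P_c\beta$, and write $s=\|P_{|c|}^{1/2}\delta\|$. This gives
\[
\cos(\theta/2)\{B(\lambda,c)+\lambda s^2\}\le\lambda s\,\|P_{|c|}^{1/2}\beta\|,
\qquad\text{whence}\qquad
B(\lambda,c)\le\frac{\lambda\ip\beta{P_{|c|}\beta}}{4\cos^2(\theta/2)}.
\]
The subharmonic functions $v_k(c)=1+k^{-1}\log B(e^{-k},c)$ are therefore bounded above by $O(1/k)$ on compact subsets of $\Omega$. Their upper limit $v$ is nonpositive. On $(0,\infty)$ it equals $-u$, because $B$ is monotone in $\lambda$ there. By (P1), the function
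\begin{equation}\label{U}
U=\min(-v^*,1)
\end{equation}
is superharmonic on $\Omega$ with $0\le U\le1$. On $(0,\infty)$ it satisfies $U\le u$, with equality outside a Borel polar set. Lemma~\ref{lem:sweep} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:green}(b)}

Let $\bar u$ be the prescribed profile. We approximate it by logarithms of bounded analytic functions, replace these by rational functions, and make the $k$th rational function govern the bias at $\lambda\approx e^{-k}$.

\emph{Step 1: Blaschke products.} For $0<\gamma<1$ and $t>0$ put
\[
f_{\gamma,t}(c)=\frac{c-2\gamma\sqrt{ct}+t}{c+2\gamma\sqrt{ct}+t}
=\frac{\sqrt c-\zeta}{\sqrt c+\bar\zeta}\cdot\frac{\sqrt c-\bar\zeta}{\sqrt c+\zeta},
\qquad\zeta=\sqrt t\,\bigl(\gamma+i\sqrt{1-\gamma^2}\bigr).
\]
This function is positive for $c>0$ and has modulus at most one when $\operatorname{Re}\sqrt c\ge0$. On the positive axis, $G_\gamma(c,t)=-\frac12\log f_{\gamma,t}(c)$ is a bounded, uniformly continuous function of $\log(c/t)$. As $\gamma\uparrow1$ it increases to the kernel of $\GG$.

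There are $\gamma_l\in(0,1)$ and finite measures $\mu_l$ of compact support in $(0,\infty)$ such that $U_l=\int G_{\gamma_l}(\cdot,t)\,d\mu_l(t)$ satisfies $\min(1,U_l)\to\bar u$ pointwise. We check this in the two cases.
\begin{itemize}
\item If $\bar u=\GG\mu\le1$, then $\mu$ is finite on compact sets. Restrict it to $[1/l,l]$, let $\gamma_l\uparrow1$, and use monotone convergence.
\item If $\bar u$ is the indicator of a nonempty compact polar set $E$, take $\mu$ from (P3). Then $\GG\mu$ is infinite on $E$ and finite off $E$. By compactness, there is $\gamma_l$ with $\int G_{\gamma_l}(\cdot,t)\,d\mu(t)\ge l$ on $E$. Take $\mu_l=\mu/l$.
\end{itemize}

For fixed $l$ and all large $k$, we can replace $\mu_l$ by a finitely supported measure whose weights are multiples of $4/k$, while changing $U_l$ by at most $1/l$ uniformly. The resulting function is $-(2/k)\log F$ for a finite product $F$ of factors $f_{\gamma_l,t}$. Let $l$ tend to infinity slowly enough with $k$. We obtain finite, possibly empty, products $F_k$ with
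\begin{equation}\label{Fk}
\min\{1,-(2/k)\log F_k(c)\}\longrightarrow\bar u(c)\qquad\text{for every }c>0.
\end{equation}

\emph{Step 2: Rational approximation with bounded coefficients.} The function $\Phi(c)=F_k(c)/(1+\sqrt c)$ is holomorphic on $\Omega$ and real on $(0,\infty)$. It is bounded, continuous up to each side of the slit, and $O(|c|^{-1/2})$ at infinity. Cauchy's formula on a keyhole contour gives
\[
\Phi(c)=\int_0^\infty\frac{\varrho(s)}{c+s}\,ds,\qquad
\varrho(s)=-\frac1\pi\operatorname{Im}\Phi(-s+i0),\qquad|\varrho(s)|\le\frac1{\pi\sqrt{1+s}}.
\]
Define
\[
R_x(c)=\frac{\sqrt{1-x}}{cx+1-x},\qquad0\le x\le1.
\]
For $x=1/(1+s)$ we have $R_x(c)=\sqrt{s(1+s)}/(c+s)$. So $\Phi=\int R_x\,d\nu(x)$ for a real signed measure $\nu$ on $[0,1]$ of total variation at most
\[
\frac1\pi\int_0^\infty\frac{ds}{\sqrt s\,(1+s)}=1.
\]
The vector of moments $\int\sqrt{1-x}\,x^j\,d\nu(x)$, $0\le j<k^2$, thus lies in the convex hull of the compact symmetric set $\{\pm\sqrt{1-x}\,(x^j)_{j<k^2}:0\le x\le1\}$. By Carath\'eodory's theorem, there are points $x_0,\dots,x_{k^2}\in[0,1]$, not necessarily distinct, and reals $s_i$ with $\sum_i|s_i|=1$ such that masses $s_i$ at the points $x_i$ reproduce these moments. With $\kappa=(c-1)/(c+1)$,
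\[
\frac1{cx+1-x}=\frac2{c+1}\sum_{j\ge0}\kappa^j(1-2x)^j .
\]
The first $k^2$ terms are matched exactly, so for each $c>0$,
\[
\varphi_k(c):=\sum_is_iR_{x_i}(c)=\frac{F_k(c)}{1+\sqrt c}+O(|\kappa|^{k^2}),
\]
and $\varphi_k(1)=F_k(1)/2>0$. Since $|\kappa|<1$, \eqref{Fk} yields
\begin{equation}\label{phi}
\varphi_k(c)^2\le e^{-k\{\bar u(c)-o(1)\}},\qquad\text{and}\qquad
\varphi_k(c)^2=e^{-k\{\bar u(c)+o(1)\}}\ \text{ if }\bar u(c)<1.
\end{equation}

\emph{Step 3: One block for each scale.} Put $\tau_k=e^{-k}$ and $\vartheta_k=e^{-\sqrt k}\ge\tau_k$. Block $k$ consists of $k^2+1$ planes, one for each $x_i$. Let $\Pi$ project onto $w_{x_i}$ in the $i$th plane, for every $i$, and set
\[
v=\bigoplus_i\operatorname{sgn}(s_i)|s_i|^{1/2}w_{x_i}^\perp,\qquad
\beta^{[k]}=\vartheta_k\bigoplus_i|s_i|^{1/2}(1,0),\qquad
T_k=\vartheta_k\Pi+\tau_k\,v\otimes v.
\]
Then $\|v\|=1$, $\Pi v=0$ and $\ip v{\beta^{[k]}}=\vartheta_k\varphi_k(1)\ne0$. Place the blocks consecutively in $\mathcal E$, so that block $k$ uses planes of index $O(k^3)$. Then $T_0=\bigoplus_kT_k$ and $\beta_0=\bigoplus_k\beta^{[k]}$ form a core, and the second component of $\beta_0$ is zero. We apply Lemma~\ref{lem:embed} to this core.

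Fix $c>0$. In each plane, direct calculation gives
\[
(1,0)=\frac{c\sqrt x}{cx+1-x}\,P_c^{-1}w_x+R_x(c)\,w_x^\perp .
\]
Hence $\beta^{[k]}=P_c^{-1}g+r$, where $g=\Pi g$, $\|g\|\le C\vartheta_k$, $\Pi r=0$ and $\ip vr=\vartheta_k\varphi_k(c)$. Let $K=T_k^{1/2}P_c^{-1}T_k^{1/2}$. We have the identity
\[
T_k^{1/2}(T_k+\lambda P_c)^{-1}P_c=(K+\lambda\,\mathrm{Id})^{-1}T_k^{1/2}.
\]
It shows that the component of $T_0^{1/2}\delta_{\lambda,c}$ in block $k$ is
\begin{equation}\label{two}
\lambda T_k^{1/2}(T_k+\lambda P_c)^{-1}g\;+\;\lambda\vartheta_k\tau_k^{1/2}\varphi_k(c)\,(K+\lambda\,\mathrm{Id})^{-1}v .
\end{equation}
Since $g=\vartheta_k^{-1/2}T_k^{1/2}g$, the first term has norm at most $\lambda\vartheta_k^{-1/2}\|g\|\le C\lambda\vartheta_k^{1/2}$. For the second term, $K$ preserves the range of $T_k$, which contains $v$, and $K\succeq C^{-1}\tau_k\mathrm{Id}$ on that range. Also $\ip v{Kv}\le C\tau_k$. These two facts and Jensen's inequality give
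\[
\frac1{C\tau_k+\lambda}\le\ip v{(K+\lambda\,\mathrm{Id})^{-1}v}\le\|(K+\lambda\,\mathrm{Id})^{-1}v\|\le\frac1{C^{-1}\tau_k+\lambda}.
\]

\emph{Step 4: Summation over scales.} The direct sum of the first terms in \eqref{two} has norm $O(\lambda)$, because $\sum_k\vartheta_k<\infty$. The direct sum of the second terms has squared norm of the same order as
\[
S(\lambda)=\sum_{k\ge1}\vartheta_k^2\,\varphi_k(c)^2\,\frac{\tau_k\lambda^2}{(\tau_k+\lambda)^2}.
\]
For $0\le a\le2$ we have $\tau^a\lambda^2/(\tau+\lambda)^2\le\lambda^a$. By \eqref{phi}, it follows that $S(\lambda)\le C_\eta\lambda^{1+\bar u(c)-\eta}$ for each $\eta\in(0,1)$. Hence $B(\lambda,c)\le\lambda^{1+\bar u(c)-o(1)}$.

If $\bar u(c)<1$, the single term $k=\lceil\log(1/\lambda)\rceil$ gives $S(\lambda)\ge\lambda^{1+\bar u(c)+o(1)}$. This dominates $\lambda^2$, so the triangle inequality gives the same lower bound for $B$. If $\bar u(c)=1$, the lower bound is supplied by Lemma~\ref{lem:spec}. Thus $B(\lambda,c)=\lambda^{1+\bar u(c)+o(1)}$ for every $c>0$, and Proposition~\ref{prop:rate} shows that $\bar u$ is realized. \qed

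\subsection{Proof of Theorem~\ref{thm:sharp}}

Take $U$ from \eqref{U}. The function $a\omega_I-U$ is subharmonic and bounded above on $\Omega\setminus I$. Its upper limit is nonpositive on $(-\infty,0]$, since $U\ge0$. It is also nonpositive on $I$ outside a Borel polar set, since $U$ is lower semicontinuous and $U=u\ge a$ there. By (P2), $u\ge U\ge a\omega_I$ on $(0,\infty)\setminus I$. On $I$ the inequality is the hypothesis.

The function $\omega_I$ is continuous on $\Omega$, harmonic off $I$, and takes its maximum at every point of $I$. It is therefore superharmonic. By Lemma~\ref{lem:sweep} and Theorem~\ref{thm:green}(b), $a\omega_I$ is realized.

Now take $a=\inf_Iu$. By \eqref{rho},
\[
\inf_{c\in I}\rho(c)-\rho(1)\le\frac{ab(1-\omega)}{(b+1+ab)(b+1+ab\omega)}.
\]
The derivative of the right side in $a$ has the sign of $(b+1)^2-a^2b^2\omega>0$. Its maximum on $[0,1]$ is thus at $a=1$. This proves \eqref{gain}, with equality for the profile $\omega_I$.

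For $I=[c_0,\infty)$, the function $(2/\pi)\operatorname{Re}\arcsin\sqrt{c/c_0}$ is bounded and harmonic on $\Omega\setminus I$ and has the required boundary values. So it equals $\omega_I$, which gives the formula for $\omega$. Finally, if $d<\infty$, Theorem~\ref{thm:finite}(a) provides a ratio in $I$ at which $u=\inf u\le u(1)$. \qed

\end{document}
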